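# Optimal Strong Controllability Beyond the Fuzzy Case: An Algorithm for Finite Idempotent Semirings in Real-Valued Time, and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A temporal problem with preferences and uncertainty is optimally strongly controllable (OSC) if one control sequence, fixed in advance, is optimal in every situation. Rossi, Venable and Yorke-Smith defined this property for all c-semirings. They stated a polynomial bound for semi-convex preferences over a finite, totally ordered, idempotent semiring. We study how far these three conditions on the semiring can be relaxed, always keeping semi-convexity.

The total order can be dropped: in real-valued time, with closed preference cuts, OSC is polynomial for every fixed finite idempotent semiring. The exponent is linear in the number of preference criteria, and this is necessary under the Exponential Time Hypothesis. Idempotence cannot be dropped: OSC is NP-hard for a fixed totally ordered semiring with 25 elements. Whether the preference scale must be small depends on the time domain. For trapezoidal fuzzy preferences written in binary, OSC is polynomial in real-valued time and coNP-complete in integer time.

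## 1. Introduction

A schedule must often be fixed before the durations of some activities are known, and it is often judged by more than one party. The commands for an observation satellite, for instance, may be uploaded before anyone knows when the clouds will clear. The science team and the operations team then rate the outcome on different scales. A natural requirement is that, whatever the weather does, no other command sequence would have been better for one team and at least as good for the other.

Rossi, Venable and Yorke-Smith (2006) capture such requirements by *Optimal Strong Controllability* (OSC) of Simple Temporal Problems with Preferences and Uncertainty (STPPUs). Their definition allows any c-semiring, and one of their examples uses the partial order formed by sets of satisfied people. Their algorithm, Best-SC, treats only semi-convex fuzzy preferences with $\ell$ levels. It takes time $O(n^3\ell)$ on $n$ time-points. They name other semirings as the first direction for further research, and they remark that their method cannot use binary search over the levels.

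In this paper we examine which features of the discretized fuzzy semiring are responsible for tractability. With a partial order, a control sequence may meet the optimality requirement through different incomparable values in different situations, so the requirement is disjunctive. We prove that, in real-valued time, all these choices are fixed by one set: the preference values that the control sequence reaches or exceeds in at least one situation. This gives a polynomial algorithm for each finite idempotent semiring. We then prove lower bounds against three further extensions.

The results are collected below. Here $N$ is the input length, and all preference functions are semi-convex with closed cuts. ETH and SETH are the Exponential Time Hypothesis and its strong form.

| Preferences | Time domain | Complexity of OSC |
|---|---|---|
| finite idempotent semiring, with value set $A$ and $d$ criteria | real | time $2^{O(\lvert A\rvert)}N^{d+O(1)}$ |
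| subsets of $d$ people, $d$ part of the input | real or integer | $\Sigma_2^p$-complete; no time $f(d)N^{o(d)}$ under ETH |
| sums of costs truncated at a fixed $k\ge24$ | real or integer | NP-hard |
| trapezoidal fuzzy | real | polynomial |
| trapezoidal fuzzy | integer | coNP-complete; no time $\ell^{1-\varepsilon}N^{O(1)}$ under SETH |

In each hard case, strong controllability without preferences is polynomial, and so is optimization without uncertainty. The hardness comes from combining the two.

Section 2 recalls the definitions. Section 3 treats the fuzzy case, where Best-SC turns out to need a repair. Section 4 gives the algorithm for partial orders, and Section 5 the lower bounds. Sections 6 and 7 discuss related work and open questions. All proofs are in Appendix A.

## 2. Background

### 2.1 Simple Temporal Problems

A *Simple Temporal Problem* (STP) is a finite set of inequalities $x_v-x_u\le w$. We identify it with its set of solutions. Its distance graph has an arc $u\to v$ of length $w$ for each inequality.

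We use two facts from Dechter, Meiri and Pearl (1991). An STP is consistent iff this graph has no negative cycle. In that case, its projection on any subset of the variables is the STP given by the shortest-path distances between them.

In *real time* the variables range over $\mathbb R$ and the data are rational, as in Dechter et al. In *integer time* the variables and interval endpoints are integers, as in Definition 1 of Rossi et al. A result that names neither domain holds in both.

### 2.2 Preferences

A c-semiring $S=\langle A,+,\times,\mathbf 0,\mathbf 1\rangle$ orders its values by $a\le b$ iff $a+b=b$, and combines them with $\times$. It is *idempotent* if $a\times a=a$ for all $a$. In that case $A$ is a distributive lattice with join $+$ and meet $\times$ (Bistarelli, Montanari, & Rossi, 1997).

Every finite distributive lattice is a sublattice of a product of chains. We call the least number of chains needed the *number of criteria* of $S$. The fuzzy semiring $\langle[0,1],\max,\min,0,1\rangle$, discretized to $\ell$ equally spaced levels, has one criterion. The *set-based* semiring, whose values are the subsets of $d$ people combined by intersection, has $d$ criteria.

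**Definition 1 (soft constraint).** A soft constraint on $x_v-x_u$ consists of a bounded closed interval $I$ and a function $f:I\to A$. Throughout the paper, each *cut* $\{y\in I:f(y)\ge s\}$ is required to be a closed interval or empty. This is semi-convexity with closed cuts. □

When $A$ is finite, $f$ is a step function and is given by listing its pieces.

### 2.3 Uncertainty and Controllability

An STPPU has *executable* and *contingent* time-points, and at most one soft constraint on each pair. Each contingent time-point $v$ ends exactly one contingent constraint, which starts at an executable $\rho(v)$. For executable $v$ we put $\rho(v)=v$.

A *control sequence* $\delta$ assigns times to the executables. A *situation* $\omega$ chooses a duration $\omega_v$ in the interval of each contingent constraint, and we put $\omega_v=0$ for executables. The schedule $(\delta,\omega)$ is given by
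$$x_v=\delta_{\rho(v)}+\omega_v .$$
It is a *solution* if it respects all the intervals. Its preference $\mathrm{val}(\delta,\omega)$ is then the product of the preferences on the constraints. As in Rossi et al., a solution may have preference $\mathbf 0$.

**Definition 2 (OSC).** A control sequence $\delta$ is *viable* if $(\delta,\omega)$ is a solution for every situation $\omega$. It is a *witness* if it is viable and no solution $(\delta',\omega)$ has $\mathrm{val}(\delta',\omega)>\mathrm{val}(\delta,\omega)$. The STPPU is OSC if it has a witness. □

The viable control sequences form an STP, obtained by putting the worst-case durations into each inequality (Vidal & Fargier, 1999).

For idempotent $S$, let $G_s$ be the STP obtained by cutting every constraint at $s$. It consists of the solutions with preference at least $s$. Hence $G_s\cap G_t=G_{s+t}$.

## 3. Determining Optimal Strong Controllability in the Fuzzy Case

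For an STP $G$ on all the time-points, let $\Omega(G)$ be the set of situations that occur in its solutions. Best-SC represents $\Omega(G_s)$ by the contingent intervals that remain after path consistency, relying on Theorem 6(1) of Rossi et al. However, $\Omega(G_s)$ need not be a product of intervals.

**Example 1.** Let two contingent constraints with interval $[1,2]$ start at the only executable and end at $C_1$ and $C_2$. Constrain $C_2-C_1$ to $[-1,1]$, with preference $1$ at $0$ and $1/2$ elsewhere. All control sequences are viable and equally good, so the problem is OSC. Above level $1/2$ the cut requires $C_1=C_2$, and path consistency leaves both intervals unchanged. The resulting network is not strongly controllable, so Best-SC does not recognize the problem as OSC. □

The repair, which we also need later, is to work with $\Omega(G)$ itself. Define
$$\mathrm{Cover}(G)=\{\delta:(\delta,\omega)\in G\text{ for all }\omega\in\Omega(G)\}.$$

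**Theorem 1.** *Let $G$ be a consistent STP on all the time-points that implies the contingent intervals, and let $D$ be its shortest-path distance. The maximum of $\omega_v-\omega_u$ over $\Omega(G)$ is*
$$M(u,v)=\min\{D(\rho(v),v)+D(u,\rho(u)),\ D(u,v)+D(\rho(v),\rho(u))\}.$$
*Moreover, $\mathrm{Cover}(G)$ is the STP that has the inequality $\delta_{\rho(v)}-\delta_{\rho(u)}\le w-M(u,v)$ for each inequality $x_v-x_u\le w$ of $G$.*

**Corollary 1.** *With fuzzy preferences, $\delta$ is a witness iff it is viable and lies in $\mathrm{Cover}(G_s)$ for every consistent $G_s$. With $\ell$ levels, OSC can be decided in $O(n^3\ell)$ arithmetic operations.*

So the bound stated by Rossi et al. is correct.

## 4. Determining Optimal Strong Controllability with Partial Orders

In this section time is real, and $S$ is finite and idempotent.

### 4.1 A Necessary Condition

With a partial order, a witness need not cover every cut.

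**Example 2.** Clouds appear at an executable time-point, taken as time $0$, and clear at a contingent time $C\in[0,2]$. An instrument is switched on at an executable time $X\in[0,2]$. The science team is satisfied if $C\le X$, and the operations team if $X\le1$.

Covering the science team's cut requires $X=2$, while covering the other team's cut requires $X\le1$. Nevertheless $X=1$ is a witness. It satisfies both teams when $C\le1$. When $C>1$ it satisfies one team, and no schedule satisfies both. □

In the example, $X=1$ is the best choice for the science team among those that leave the operations team any chance of being satisfied. We show that every witness has this form.

**Definition 3 (live values).** The *region* of $s\in A$ under $\delta$ is $R_s(\delta)=\{\omega:(\delta,\omega)\in G_s\}$. The value $s$ is *live* for $\delta$ if this region is not empty. The set $L(\delta)$ of live values is closed downwards. □

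**Theorem 2.** *Let time be real, and let $S$ be finite and idempotent. Let $\delta$ be a witness, and let $\delta'$ be any control sequence with $L(\delta)\subseteq L(\delta')$. Then $R_s(\delta')\subseteq R_s(\delta)$ for every $s\in L(\delta)$.*

Thus a region of a witness can be enlarged only by making some live value unreachable in all situations. In particular, two witnesses with the same live values have the same preference in every situation.

The proof looks at a boundary point of $R_s(\delta)$ at which as few inequalities as possible are tight. Near that point, a small move towards $\delta'$ gains $s$ and loses nothing.

**Example 3.** Theorem 2 fails in integer time. Let $X\in[0,1]$ and $C\in[0,2]$, and let two people require $C\le X$ and $C\ge X+1$ respectively. Every integer schedule satisfies exactly one of them. So $X=0$ and $X=1$ are witnesses with the same live values and different regions. □

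### 4.2 Algorithm Lattice-SC

The algorithm tries every possible set $L$ of live values. Once $L$ is fixed, Theorem 2 determines the regions that a witness must have, and Theorem 1 turns this requirement into an STP.

```
Pseudocode for Lattice-SC
1. input STPPU P;
2. for each non-empty, downward closed subset L of A do
3.    K ← intersection, over s in L, of the projections
          of G_s on the executables;
4.    if K is consistent then
5.       T ← intersection, over s in L, of Cover(G_s ∩ K);
6.       if T is consistent then
7.          δ ← a solution of T, found by shortest paths;
8.          if δ is a witness then return δ;
9. return "not OSC".
```

Here $G_s\cap K$ denotes $G_s$ with the inequalities of $K$ added. Only one solution of $T$ is tested in line 8. The test uses linear programming and is described in the Appendix.

### 4.3 Properties of Lattice-SC

**Theorem 3.** *Let time be real, and let $S$ be finite and idempotent with $d$ criteria. Lattice-SC decides OSC, and returns a witness if there is one, in time $2^{O(|A|)}N^{d+O(1)}$. In particular, it is polynomial for every fixed such $S$.*

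This covers any fixed number of parties, each with a fixed fuzzy scale, whose ratings are compared by Pareto dominance.

## 5. Lower Bounds

ETH states that 3-SAT on $\nu$ variables cannot be solved in time $2^{o(\nu)}$. SETH states that for each $\varepsilon>0$ there is an $r$ such that $r$-SAT cannot be solved in time $O(2^{(1-\varepsilon)\nu})$ (Impagliazzo & Paturi, 2001).

### 5.1 The Number of Criteria

Under ETH, the exponent in Theorem 3 is optimal up to a constant factor.

**Theorem 4.** *Consider the set-based semiring on $d$ people, with $d$ part of the input.*

1. *Under ETH, OSC cannot be decided in time $f(d)N^{o(d)}$ for any computable $f$, even with two executables.*
2. *OSC is $\Sigma_2^p$-complete.*

Without uncertainty, an optimal solution is easy to find for any $d$. One goes through the people in turn and keeps each whose requirements are consistent with those already kept.

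### 5.2 Idempotence

Let $W_k$ be the semiring of costs $\{0,\dots,k\}$, in which lower costs are better and costs combine by $\min\{k,a+b\}$. This is the bounded structure of weighted constraint satisfaction (Larrosa & Schiex, 2004). Equivalently, it is a fuzzy scale of $k+1$ levels with the Łukasiewicz conjunction in place of the minimum.

For fixed $k$, optimization over $W_k$ without uncertainty is polynomial. A solution of cost below $k$ pays on fewer than $k$ constraints. There are polynomially many ways to choose these payments, and each gives an STP. This tractability does not carry over to OSC.

**Theorem 5.** *For every fixed $k\ge24$, OSC over $W_k$ is NP-hard, even with monotone preference functions and polynomially bounded numbers. The same holds over every finite c-semiring that has an element $a$ with $a^{23}\ne a^{24}$.*

With sums, the situations of low cost can form many separate pieces. The reduction creates these with a cycle of soft precedence constraints, one of which must be broken. Each place to break the cycle tests a different clause against the same control sequence.

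### 5.3 The Number of Levels

A fuzzy preference function is *trapezoidal* if it has the form $\max\{0,\min\{1,g_1(y),g_2(y)\}\}$, where $g_1$ and $g_2$ are affine with rational coefficients written in binary. In integer time its values lie on a grid of $\ell$ levels, where $\ell$ may be exponential in $N$. Without uncertainty this does no harm, since binary search finds the best level.

**Theorem 6.** *Consider fuzzy STPPUs with trapezoidal preference functions.*

1. *In real time, OSC can be decided in time polynomial in $N$.*
2. *In integer time, OSC is coNP-complete. Under SETH it cannot be decided in time $\ell^{1-\varepsilon}N^{O(1)}$ for any $\varepsilon>0$. Both lower bounds hold with two executables.*

Rossi et al. observed that their procedure cannot use binary search. In their own time domain, and for inputs in this form, SETH rules out any algorithm that lowers the exponent of $\ell$ while remaining polynomial in $N$.

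## 6. Related Work

The closest work is that of Rossi et al. (2006), from which we take the model, the notion of OSC, and the idea of cutting at each level and intersecting the resulting STPs. That idea builds on the treatment of semi-convex preferences by Khatib, Morris, Morris and Rossi (2001), and on the strong controllability test of Vidal and Fargier (1999). We know of no earlier polynomial algorithm for OSC outside the fuzzy case, and of no earlier lower bound for OSC.

Khatib, Morris, Morris and Venable (2003) compute Pareto optimal solutions of temporal problems with preferences. They have no contingent events, so they need one optimal schedule, whereas we need one control sequence that is optimal in all situations.

Cairo and Rizzi (2016) and Bhargava and Williams (2019) prove hardness results for the controllability of networks with conditions or disjunctions. In our instances each constraint is unconditional and has a single interval. All disjunctions arise from the optimality requirement.

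Solutions that are Pareto optimal in every scenario are called *necessarily efficient* in multiobjective linear programming with interval coefficients. They go back to Bitran (1980), and testing the property there is coNP-complete (Hladík, 2012). In that setting the uncertainty lies in the coefficients of linear objectives. Here it shifts the thresholds of lattice-valued step functions.

Finally, sums of floor functions are a known source of hardness in scheduling. Eisenbrand and Rothvoß (2010) use them for periodic task systems. The proof of Theorem 6(2) exploits the same phenomenon, by a direct encoding of binary digits.

## 7. Summary and Future Work

For semi-convex preferences with closed cuts in real time, the polynomial bound for OSC extends from finite chains to every fixed finite idempotent semiring. Under ETH, its exponent must grow linearly with the number of criteria. Unless P = NP, the bound does not extend to all finite totally ordered semirings, nor to trapezoidal preferences in integer time.

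Three questions remain open. We have not proved Theorem 3 in integer time, and Example 3 shows that a different argument would be needed. We do not know whether the factor $2^{O(|A|)}$ can be made polynomial in $|A|$, even for two criteria. Lastly, we have not optimized the constant 24, and the classification of the finite semirings between Theorems 3 and 5 is incomplete.

## Appendix A

**Theorem 1.** *The maximum of $\omega_v-\omega_u$ over $\Omega(G)$ is $M(u,v)$, and $\mathrm{Cover}(G)$ is the stated STP.*

**Proof.** We maximize
$$\omega_v-\omega_u=x_v+x_{\rho(u)}-x_{\rho(v)}-x_u$$
over $G$. The maximum is finite because durations are bounded. By total unimodularity, with integer data it is attained at an integer point.

The dual linear program asks for a minimum-cost uncapacitated flow in the distance graph. There is one unit of supply at each of $\rho(v)$ and $u$, and one unit of demand at each of $v$ and $\rho(u)$. An integral optimal flow splits into cycles and two paths, possibly empty, that match the supplies to the demands. Cycles have non-negative length, and the two matchings give the two terms of $M(u,v)$.

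The schedule $(\delta,\omega)$ satisfies $x_v-x_u\le w$ iff $\delta_{\rho(v)}-\delta_{\rho(u)}\le w-(\omega_v-\omega_u)$. Requiring this for all $\omega\in\Omega(G)$ gives the second claim. □

**Corollary 1.** *With fuzzy preferences, the witnesses are the viable control sequences that cover every consistent cut, and OSC takes $O(n^3\ell)$ operations.*

**Proof.** In a total order, a viable $\delta$ is a witness iff $\mathrm{val}(\delta,\omega)\ge s$ whenever some solution with situation $\omega$ has preference at least $s$. This says that $\delta\in\mathrm{Cover}(G_s)$ for each consistent $G_s$. Each level needs one all-pairs shortest-path computation, and one more tests the intersection. □

**Theorem 2.** *In real time, over a finite idempotent semiring, if $\delta$ is a witness and $L(\delta)\subseteq L(\delta')$, then $R_s(\delta')\subseteq R_s(\delta)$ for all $s\in L(\delta)$.*

**Proof.** For $\lambda\in[0,1]$ put $\delta_\lambda=(1-\lambda)\delta+\lambda\delta'$. Evaluated on the schedule $(\delta_\lambda,\omega)$, each inequality of $G_r$ has the form $g(\lambda,\omega)\le0$ with $g$ affine. We call $g$ an inequality *of level $r$*. There are finitely many inequalities in all. The pairs $(\lambda,\omega)$ that satisfy all those of a given level form a closed convex set.

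Suppose that the claim fails for $s\in L(\delta)$.

- Call a situation $q$ *lost* if $q\notin R_s(\delta)$ but $q\in R_s(\delta_\lambda)$ for some $\lambda\in[0,1]$.
- Call $z\in R_s(\delta)$ an *exit* if some inequality $g$ of level $s$ has $g(0,z)=0$ and $g(0,q)>0$ for some lost $q$.

If $p\in R_s(\delta)$ and $q$ is lost, then the last point of $R_s(\delta)$ on the segment from $p$ to $q$ is an exit. Indeed, some inequality of level $s$ is tight there and increases along the segment. Since $R_s(\delta)\neq\emptyset$ and a lost situation exists, there is an exit.

Choose an exit $z$ for which the set
$$\mathcal T=\{g\text{ of any level}:g(0,z)=0\}$$
is as small as possible. Let $t=\mathrm{val}(\delta,z)$, so that $t\ge s$. Choose $\eta\in(0,1)$ so that each $g\notin\mathcal T$ has a constant non-zero sign on
$$U=\{(\lambda,\omega):0\le\lambda<\eta,\ \|\omega-z\|_\infty<\eta\}.$$
Every inequality violated at $(0,z)$ is then violated throughout $U$. Hence
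$$\mathrm{val}(\delta,\omega)\le t\quad\text{for every situation }\omega\text{ with }(0,\omega)\in U.\tag{1}$$

*Step 1: a nearby situation inside the region.* We have $t\in L(\delta)\subseteq L(\delta')$, so some pair $(1,\omega')$ satisfies level $t$. Move slightly from $(0,z)$ towards it. This gives $(\lambda_1,p)\in U$ with $\lambda_1>0$ that satisfies level $t$. By (1),
$$\mathrm{val}(\delta,p)\le t\le\mathrm{val}(\delta_{\lambda_1},p).$$
As $\delta$ is a witness, $\mathrm{val}(\delta,p)=t$. In particular $p\in R_s(\delta)$.

*Step 2: a nearby lost situation.* As $z$ is an exit, there are an inequality $g_0$ of level $s$ and a pair $(\lambda_0,q_0)$ satisfying level $s$ such that $g_0(0,z)=0<g_0(0,q_0)$. Move slightly from $(0,z)$ towards $(\lambda_0,q_0)$. This gives $(\lambda_2,q)\in U$ that satisfies level $s$ and has $g_0(0,q)>0$. So $q$ is lost. Put $t'=\mathrm{val}(\delta,q)$. Then $s\not\le t'$, and $t'\le t$ by (1).

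*Step 3: a second exit.* The segment from $p$ to $q$ contains an exit $z'=(1-\theta)p+\theta q$ with $0\le\theta<1$. Since $(0,z')\in U$, only members of $\mathcal T$ can be tight at $(0,z')$. By the choice of $z$, all of them are. Thus
$$(1-\theta)\,g(0,p)+\theta\,g(0,q)=0\quad\text{for all }g\in\mathcal T.\tag{2}$$

*Step 4: the pair $(\lambda_2,q)$ satisfies level $t'$.* Let $g$ be an inequality of level $t'$. It holds at $(0,q)$. It also holds at $(0,p)$ and at $(\lambda_1,p)$, because $t'\le t$.

If $g\notin\mathcal T$, then $g$ is negative throughout $U$. If $g\in\mathcal T$, then (2) and $\theta<1$ force $g(0,p)=0$. Since $g(\lambda_1,p)\le0$ and $\lambda_1>0$, the coefficient of $\lambda$ in $g$ is not positive. So $g(\lambda_2,q)\le g(0,q)\le0$.

By Steps 2 and 4,
$$\mathrm{val}(\delta_{\lambda_2},q)\ge s+t'>t'=\mathrm{val}(\delta,q).$$
This contradicts the assumption that $\delta$ is a witness. □

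**Theorem 3.** *In real time, over a finite idempotent semiring with $d$ criteria, Lattice-SC is correct and runs in time $2^{O(|A|)}N^{d+O(1)}$.*

**Proof.** *Correctness.* By line 8, only witnesses are returned. Conversely, let $\delta^*$ be a witness, and consider the iteration with $L=L(\delta^*)$. Then $K=\{\delta':L\subseteq L(\delta')\}$, which contains $\delta^*$. For $s\in L$, Theorem 2 gives
$$\Omega(G_s\cap K)=\bigcup_{\delta'\in K}R_s(\delta')=R_s(\delta^*).$$
Hence $\delta^*\in T$, and $T$ is consistent.

Let $\delta$ be any member of $T$, and let $\omega$ be any situation. The value $s=\mathrm{val}(\delta^*,\omega)$ is in $L$, and $\omega\in\Omega(G_s\cap K)$. So $(\delta,\omega)\in G_s$. Thus $\delta$ is viable and is at least as good as $\delta^*$ in every situation, which makes it a witness.

*The test in line 8.* Viability is membership in an STP. A viable $\delta$ fails to be a witness iff there are values $t<s$ and a schedule $(\delta',\omega)\in G_s$ with $\mathrm{val}(\delta,\omega)\le t$. This last condition holds iff $(\delta,\omega)\notin G_r$ for each minimal element $r$ of $\{r\in A:r\not\le t\}$.

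There are at most $d$ such minimal elements. To see this, embed $A$ in a product of $d$ chains. The set in question is the union of the $d$ sets $\{r:r_i>t_i\}$. Each of these is closed under meets, so it is empty or has a least element.

For each pair $t<s$, try all ways of choosing one inequality of $G_r$ for each minimal $r$. There are at most $(2N)^d$ choices. For each, test whether some $(\delta',\omega)\in G_s$ makes $(\delta,\omega)$ violate all the chosen inequalities. This is a system of strict and weak linear inequalities in $\delta'$ and $\omega$, which is decidable in polynomial time.

*Running time.* There are at most $2^{|A|}$ sets $L$, and $d\le|A|$. By Theorem 1, lines 3–7 need $O(|A|)$ all-pairs shortest-path computations on numbers of polynomial length. The bound follows. □

**Conventions for the reductions.** Times are measured from an executable $Z$. Contingent constraints start at $Z$ unless we say otherwise. A constraint whose interval is not specified gets one so wide that it is never violated. A constraint whose preference function is not specified has constant preference $\mathbf 1$. Durations may be $0$; shifting all contingent time-points by one unit would make them positive.

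**Theorem 4.** *For the set-based semiring on $d$ people, OSC has no $f(d)N^{o(d)}$ algorithm under ETH, and it is $\Sigma_2^p$-complete.*

**Proof.** We describe each person by a list of requirements, each a closed interval condition on a pair of time-points. The preference on a pair is the set of people whose requirements on that pair hold. All cuts are then closed intervals or empty. The preference of a solution is the set of people whose requirements all hold.

*Part 1.* Under ETH, $k$-Clique has no algorithm with running time $f(k)\cdot\text{size}^{o(k)}$ (Chen, Huang, Kanj, & Xia, 2006). By taking $k$ copies of the vertex set, the same holds when the vertices are partitioned into $V_1,\dots,V_k$ and the clique must contain one vertex from each class.

Given such a graph, create an executable $X\in[0,1]$, a contingent point $F\in[0,1]$, and contingent points $P_v,Q_v\in[0,1]$ for each vertex $v$. There are $k+1$ people.

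- Person $i\ge1$ requires $X=0$, and $P_v\le Q_v$ for all $v\in V_i$.
- Person $0$ requires $X=1$, $F=0$, and $P_u\le Q_v$ for all ordered pairs of distinct non-adjacent vertices $u,v$.

When $F=1$ and all other durations are $0$, the choice $X=0$ satisfies persons $1,\dots,k$, and every other choice satisfies nobody. So only $X=0$ can be a witness.

The choice $X=0$ is optimal in each situation where it satisfies somebody, since any other choice loses that person. It therefore fails iff, in some situation, person $0$ can be satisfied and each $V_i$ contains a vertex $v_i$ with $P_{v_i}>Q_{v_i}$.

Such vertices form a clique. If two of them, $u$ and $v$, were non-adjacent, we would have $P_u\le Q_v<P_v\le Q_u<P_u$. Conversely, given a clique, take $F=0$, with $(P_v,Q_v)=(1,0)$ on the clique and $(0,1)$ elsewhere. Hence the STPPU is OSC iff there is no clique.

*Part 2.* Deciding $\exists x\,\forall y\,\psi(x,y)$, with $\psi$ in disjunctive normal form, is $\Sigma_2^p$-complete (Stockmeyer, 1976). Create executables $X,X_1,X_2,\ldots\in[0,1]$ and contingent points $F\in[0,1]$ and $Y_1,Y_2,\ldots\in[0,2]$. The people are as follows.

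- For each $i$, one person requires $X_i=0$ and another requires $X_i=1$.
- For each term of $\psi$, one person requires $X=0$ and the literals of the term. We read $x_i$, $\neg x_i$, $y_j$, $\neg y_j$ as $X_i=1$, $X_i=0$, $Y_j\ge1$, $Y_j\le1$.
- Person $a$ requires $X=0$ and $F=1$. Person $b$ requires $X=1$ and $F=0$.

In a witness each $X_i$ is $0$ or $1$, since otherwise moving it to $0$ gains a person and loses nobody. Likewise $X=0$, as is seen in a situation with $F=1$.

Take any control sequence of this form. A strictly better schedule must keep every $X_i$, so it must change $X$. It then satisfies neither $a$ nor any term person, and it can gain only $b$. So an improvement exists exactly in the situations with $F=0$ in which no term person is satisfied.

If $\psi(x,y)$ is false, then $F=0$ and $Y_j=2y_j$ give such a situation. Conversely, given such a situation, setting $y_j$ true iff $Y_j\ge1$ falsifies $\psi$. Hence the STPPU is OSC iff the formula is true.

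For membership, OSC is an $\exists\forall$ sentence whose matrix is a Boolean combination of linear inequalities, of polynomial size. Over the reals, deciding such sentences is in $\Sigma_2^p$ (Sontag, 1985). Over the integers, translate each connected component of the constraint graph so that it has an executable at time $0$. All values then have polynomial length. □

**Theorem 5.** *OSC is NP-hard over $W_k$ for $k\ge24$, and over every finite c-semiring with an element $a$ such that $a^{23}\neq a^{24}$.*

**Proof.** Let $k=24$. We reduce from the following NP-complete problem (Lovász, 1973). Given $m\ge3$ clauses, each a set of three Boolean variables, is there an assignment under which no clause is constant?

Clause indices are taken modulo $m$. Order each clause cyclically, and write $v'$ for the successor of $v$ in the clause under discussion. The time-points are:

- an executable $X_v\in[0,1]$ for each variable $v$;
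- a contingent point $C_j\in[0,3(m-1)]$ for each clause $j$;
- a contingent point $E_{jv}$ for each variable $v$ of clause $j$. Its contingent constraint starts at $X_v$ and has duration $e_{jv}\in[0,2]$.

For each clause $j$, and in (b)–(e) for each variable $v$ of it, the costs are:

- (a) $12$ if $C_{j+1}-C_j<3$;
- (b) $1$ if $e_{jv}>0$;
- (c) $2\max\{0,\lceil C_j-E_{jv}-3(m-2)\rceil\}$, truncated at $24$;
- (d) $2$ if $X_v-C_{j+1}>0$;
- (e) $1$ if $E_{jv}-X_{v'}>1$.

These functions are monotone, have closed cuts, and lie on distinct pairs of time-points. Every control sequence with all $X_v\in[0,1]$ is viable. We determine the solutions of total cost below $24$.

The differences $C_{j+1}-C_j$ sum to $0$, so at least one cost (a) is paid. Two would already total $24$. So exactly one is paid, say for index $j$. The bounds on the durations then force
$$C_{j+1}=0,\quad C_{j+2}=3,\quad\dots,\quad C_j=3(m-1).$$
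Costs (c) and (d) now vanish for all other clauses. For a variable $v$ of clause $j$ they sum to
$$2\big(\lceil 3-X_v-e_{jv}\rceil+\lceil X_v\rceil\big).$$
The expression in parentheses is an integer, and it is at least $3-e_{jv}\ge1$. It equals $1$ iff $e_{jv}=2$ and $X_v\in\{0,1\}$. In that case call $v$ *sharp*.

Costs (b), (c) and (d) total $3$ for a sharp variable. For any other variable of clause $j$ they total at least $5$: at least $1+4$ if $e_{jv}>0$, and at least $6$ if $e_{jv}=0$. Now add up (b)–(e) over clause $j$.

- If two or more variables are not sharp, the sum is at least $13$.
- If exactly one is not sharp, call the other two $v$ and $v'$. Avoiding both of their costs (e) would need $X_{v''}\ge X_{v'}+1\ge X_v+2$, which is impossible. The sum is at least $5+3+3+1=12$.
- If all three are sharp, the sum is $9$ plus the number of $v$ with $X_v\ge X_{v'}$. This is $12$ if the clause is constant, and $11$ otherwise.

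So a total below $24$ requires all three variables to be sharp and the clause to be non-constant. This accounts for cost $23$, so (b) forces $e_{iv}=0$ in all clauses $i\ne j$. Conversely, under these conditions the other clauses pay nothing, and the total is $23$.

Thus each clause $j$ determines one situation. In that situation, the control sequences that are Boolean and non-constant on clause $j$ have cost $23$, and all others have cost $24$. In every remaining situation, all solutions have cost $24$. A witness therefore exists iff the required assignment exists.

For $k>24$, add a constraint of constant cost $k-24$. For the last claim, the powers of $a$ decrease until they become constant:
$$\mathbf 1>a>\dots>a^k=a^{k+1}\quad\text{for some }k\ge24 .$$
Replacing each cost $c$ by $a^c$ preserves combination, comparison and the form of the cuts. □

**Theorem 6.** *With trapezoidal fuzzy preferences, OSC is polynomial in real time. In integer time it is coNP-complete, and it has no $\ell^{1-\varepsilon}N^{O(1)}$ algorithm under SETH.*

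**Proof.** *Part 1.* Let $\Pi$ be the set of pairs $(x,\gamma)$ such that $x$ is a solution and $0<\gamma\le\mathrm{val}(x)$. It is defined by linear inequalities: the intervals, the bounds $0<\gamma\le1$, and $\gamma\le g(x_v-x_u)$ for each affine piece $g$ of each constraint.

Write $\omega(x)$ for the situation of $x$, which is linear in $x$. A viable $\delta$ is a witness iff $\mathrm{val}(\delta,\omega(x))\ge\gamma$ for all $(x,\gamma)\in\Pi$. Equivalently, for each piece $g(y)=ay+b$ of each constraint on $x_v-x_u$,
$$a(\delta_{\rho(v)}-\delta_{\rho(u)})+b\ \ge\ \sup_{(x,\gamma)\in\Pi}\big(\gamma-a(\omega_v(x)-\omega_u(x))\big).$$
Linear programming decides whether $\Pi$ is empty, in which case these conditions are void. Otherwise, relaxing $\gamma>0$ to $\gamma\ge0$ gives the closure of $\Pi$, so each supremum is the value of a linear program. The conditions, together with viability, form an STP of polynomial size.

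*Part 2, membership.* By Corollary 1, the witnesses are the solutions of a finite system of difference constraints. The system is inconsistent iff it has a negative cycle with at most $n$ arcs. A certificate lists the levels that produce these arcs. Each level may be taken to be a value of a preference function at an integer of its interval, so it has polynomial length. The arcs are then computed by Theorem 1.

*Part 2, hardness.* Let $\varphi$ be a CNF formula on $\nu$ variables with exactly $r$ literals in each clause, repetitions allowed. Put $B=2^\nu$. We read an integer $\kappa\in[0,B)$ as the assignment given by its binary digits $\kappa_0,\dots,\kappa_{\nu-1}$.

We describe a preference $f$ by its *penalty* $B(1-f)$. Penalties are clipped to $[0,B]$, and the penalty of a solution is the largest penalty on its constraints. Consider a constraint with penalty $py-c$ on a difference $y$, for integers $p>0$ and $c\ge0$. It is trapezoidal, and its penalty is at most $\kappa$ iff $y\le\lfloor(\kappa+c)/p\rfloor$. We call it an *arc* of that length.

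In particular, there are arcs of lengths
$$h_j=\lfloor\kappa/2^j\rfloor,\qquad h_j+1,\qquad b_j=\lfloor(\kappa+2^j)/2^{j+1}\rfloor=h_{j+1}+\kappa_j .$$
Since $h_j=2h_{j+1}+\kappa_j=h_{j+1}+b_j$, we have $b_0+\dots+b_{i-1}=\kappa-h_i$. We represent the two literals of variable $i$ by paths of arcs.

- The positive literal has arcs $b_0,\dots,b_{i-1},b_i,b_i$, of total length $\kappa+\kappa_i$.
- The negative literal has arcs $b_0,\dots,b_{i-1},h_{i+1},h_{i+1}+1$, of total length $\kappa+1-\kappa_i$.

For each clause, concatenate the paths of its literals into a path from $Z$ to a common end point $C$. Different clauses use disjoint inner vertices. The distance from $Z$ to $C$ is then $r\kappa$ if $\kappa$ falsifies $\varphi$, and it is larger if $\kappa$ satisfies $\varphi$. All distances from $Z$ lie in $[0,rB]$.

Make each vertex other than $Z$ a contingent point with interval $[0,rB]$. An arc that leaves $Z$ is placed on the corresponding contingent constraint. Add a contingent point $F\in[0,rB]$, an executable $X\in[0,rB]$, and the constraint $F-X\in[0,rB]$. Finally, give $C-X$ the penalty $(C-X)/r$.

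Since $F$ may be $0$, the only viable choice is $X=0$. The penalties on the arcs do not depend on $X$.

Suppose that $\varphi$ is unsatisfiable. In a given situation, let $\kappa$ be the largest penalty on an arc, which is an integer. If $\kappa=B$, all solutions are equally bad. Otherwise $C\le r\kappa$, so the penalty on $C-X$ is at most $\kappa$. In both cases $X=0$ is optimal.

Suppose that $\kappa$ satisfies $\varphi$. Put each vertex at its distance from $Z$, and let $F=rB$. The choice $X=0$ has penalty above $\kappa$, because $C>r\kappa$. The choice $X=rB$ gives a solution of penalty at most $\kappa$. So there is no witness.

Hence the STPPU is OSC iff $\varphi$ is unsatisfiable, which proves coNP-hardness. All preferences are multiples of $1/(rB)$, so $\ell=r2^\nu+1$. An algorithm with running time $\ell^{1-\varepsilon}N^{O(1)}$ would solve $r$-SAT in time $2^{(1-\varepsilon)\nu}\nu^{O(r)}$ for every $r$, contrary to SETH. □
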